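\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Pz}{{\rm P}_{\bm z}}
\newcommand{\Ez}{{\rm E}_{\bm z}}
\newcommand{\bs}{\bm{\sigma}}

\title[A short proof for clustering of diffusion processes]{A short proof of consistency and asymptotic normality in model-based clustering of diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the clustering of a fixed number of diffusion processes, observed at high frequency, according to their constant volatilities. Kusano and Uchida proved that a penalized mixture quasi-likelihood recovers the number of clusters and the labels, and that it yields asymptotically normal volatility estimators. We give a short, self-contained proof of all three results. The quasi-likelihood is expanded as a sum over labelings, and a pigeonhole argument shows that the wrong labelings are exponentially negligible on the whole parameter space. The proof uses no derivative of the quasi-likelihood, no limiting contrast function and no martingale central limit theorem. It requires only continuity of the drifts and no moment condition on the initial values.
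\end{abstract}

\maketitle

\section{Introduction}

In model-based clustering of time series, each series is regarded as a draw from a finite mixture of stochastic processes. One likelihood then serves to choose the number of clusters, to estimate their parameters and to assign the series to them. Xiong and Yeung \cite{XY} developed this approach for mixtures of ARMA models. Ren and Barnett \cite{RB} obtained consistency results for autoregressive mixtures when the series become long while their number stays fixed.

For diffusion processes, De Gregorio and Iacus \cite{DI} introduced a distance-based method, and Delattre et al.\ \cite{DGS} studied mixtures of random effects in the drift. Recently, Kusano and Uchida \cite{KU} treated a fixed number of diffusion processes that are sampled at high frequency and grouped by their constant diffusion coefficients. Their three main theorems give the consistency of the selected number of clusters, the consistency and asymptotic normality of the estimated coefficients, and the consistency of the estimated labels. Their proof, which is the only one we know, passes through sixteen lemmas and six propositions. It establishes uniform convergence to a limiting contrast, identifies the maximizer of that contrast, bounds the membership probabilities near the true parameter, and expands the score with uniform control of the Hessian.

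In this paper, we derive the three theorems from two short lemmas. The first is the central limit theorem for realized variance, which we reduce to the one for independent and identically distributed variables. The second is deterministic. Once every realized volatility is near its true value, and provided that the model has at most the true number of components, any wrong labeling fits some series badly, \emph{whatever the value of the parameter}. Hence only the term of the true labeling matters in the quasi-likelihood, and this term has an explicit maximizer. Because the bound is global, no preliminary consistency argument is needed, and each theorem follows in a few lines.

The comparison of a latent-label likelihood with the term of the true labeling is an established idea. We take it from Bickel et al.\ \cite[Theorems 1 and 2]{BCCZ}, who used it for stochastic block models; see also Brault et al.\ \cite{BKM} for latent block models and Wang and Bickel \cite{WB} for order selection. Those works need concentration inequalities because the number of labels grows, whereas counting suffices here. Equivalence with the estimator that knows the labels is also familiar in grouped panel models; see, e.g., Bonhomme and Manresa \cite{BM}. From \cite{KU} we keep the bound for overfitted models obtained by fitting each series separately (Proposition 2 there) and the usual separation of underfitting from overfitting, for which see also Nguyen \cite{Nguyen}. Our pigeonhole step is a finite-sample counterpart of the identifiability argument in Lemmas 4 and 5 of \cite{KU}. What we add is the observation that this step, applied to labelings, replaces the limiting contrast and the whole local analysis. No result of these papers is assumed below.

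Section \ref{model} describes the model and the assumptions. Section \ref{main} defines the estimators and states the theorems, which are proved in Section \ref{proofs}. The limit theorem for realized variance is proved in the Appendix.

\section{Model, notation and assumptions}\label{model}

We work in the model of \cite{KU}. Fix $M,J\in\mathbb N$, $T>0$ and $d>1$. For $G=1,\ldots,M$, put
\begin{align*}
\Pi^{(G)}&=\bigl\{\bm\pi\in(0,1]^G\ \big|\ \pi_1+\cdots+\pi_G=1\bigr\},\\
\Sigma^{(G)}&=\bigl\{\bs\in(1/d,d)^G\ \big|\ \sigma_1<\cdots<\sigma_G\bigr\},\\
\overline\Sigma^{(G)}&=\bigl\{\bs\in[1/d,d]^G\ \big|\ \sigma_1\le\cdots\le\sigma_G\bigr\}.
\end{align*}
The true number of clusters is $G^*\le M$, and the true parameters are $\bm\pi^*\in\Pi^{(G^*)}$ and $\bs^*\in\Sigma^{(G^*)}$.

On a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$, we are given independent and identically distributed pairs $(Z_j,X_j)$, $j=1,\ldots,J$. The label $Z_j$ is $\mathcal F_0$-measurable and has distribution $\bm\pi^*$. The process $X_j$ is continuous and adapted, and on $\{Z_j=g\}$ it satisfies
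\[
dX_{j,t}=a_g(X_{j,t})\,dt+\sigma_g^*\,dW_{j,t},
\]
where the drift $a_g:\mathbb R\to\mathbb R$ is unknown and $W_j$ is a standard $(\mathcal F_t)$-Wiener process. The data are $X_{j,t_i}$ for $j=1,\ldots,J$ and $i=0,\ldots,n$, where $t_i=ih_n$ and $h_n=T/n$.

Fix a label vector $\bm z\in\{1,\ldots,G^*\}^J$ such that
\[
S_g=\{j\mid z_j=g\}\ne\emptyset\qquad(g=1,\ldots,G^*),
\]
and let $\Pz=\mathbb P(\,\cdot\mid Z_1=z_1,\ldots,Z_J=z_J)$, with expectation $\Ez$. The conditioning acts on each of the independent pairs separately, so $X_1,\ldots,X_J$ remain independent under $\Pz$. The conditioning event lies in $\mathcal F_0$, so each $W_j$ remains an $(\mathcal F_t)$-Wiener process.

All limits, and the symbols $O_p$ and $o_p$, refer to $n\to\infty$ under $\Pz$. We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set, and $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$ for the increments of a process $Y$. Our only assumption on the processes is the following.
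\begin{enumerate}
\item[{\bf[A]}] The functions $a_1,\ldots,a_{G^*}$ are continuous.
\end{enumerate}

\begin{remark}
In \cite{KU}, the drifts are globally Lipschitz (condition [A1]) and the initial values have moments of all orders (condition [A2]). Condition [A1] implies {\bf[A]}, and it also guarantees the existence of the processes. Condition [A2] is not needed here.
\end{remark}

\section{Main results}\label{main}

Fix arbitrary weights $\bm\pi^{(G)}\in\Pi^{(G)}$ for $G=1,\ldots,M$. They need not be related to $\bm\pi^*$, and we omit them from the notation for the estimators. The quasi-likelihood with $G$ components is
\[
{\bf L}_n^{(G)}(\bs)=\prod_{j=1}^J\sum_{g=1}^G\pi_g^{(G)}\bar{\bf L}_{j,n}(\sigma_g),\qquad
\bar{\bf L}_{j,n}(\sigma)=\prod_{i=1}^n\frac1{\sqrt{2\pi h_n\sigma^2}}\exp\biggl\{-\frac{(\Delta_iX_j)^2}{2h_n\sigma^2}\biggr\}.
\]
The number of clusters is estimated by
\[
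\hat G_n\in\argmin_{1\le G\le M}{\bf F}_n(G),\qquad
{\bf F}_n(G)=-2\max_{\bs\in\overline\Sigma^{(G)}}\log{\bf L}_n^{(G)}(\bs)+P_n^{(G)}.
\]
Here and below, ties may be broken in any measurable way. The deterministic penalties $P_n^{(G)}$ satisfy the following condition, which is equivalent to condition [B] of \cite{KU} and holds for $P_n^{(G)}=G\log n$.
\begin{enumerate}
\item[{\bf[B]}]
\begin{enumerate}
\item[(a)] $P_n^{(G)}/n\to0$ for $1\le G\le M$.
\item[(b)] $P_n^{(G')}-P_n^{(G)}\to\infty$ for $1\le G<G'\le M$.
\end{enumerate}
\end{enumerate}
The three statements below are Theorems 1--3 of \cite{KU}, with {\bf[A]} in place of [A1] and [A2].

\begin{theorem}\label{thmG}
Under {\bf[A]} and {\bf[B]}, for any choice of the weights,
\[
\Pz\bigl(\hat G_n=G^*\bigr)\longrightarrow1.
\]
\end{theorem}

For the diffusion coefficients, put
\[
\hat\bs_n\in\argmax_{\bs\in\overline\Sigma^{(\hat G_n)}}{\bf L}_n^{(\hat G_n)}(\bs),\qquad
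I(\bs^*)=2\diag\biggl[\frac{|S_1|}{\sigma_1^{*2}},\ldots,\frac{|S_{G^*}|}{\sigma_{G^*}^{*2}}\biggr].
\]
The length of $\hat\bs_n$ is random, so we write $[\bm v]_M\in\mathbb R^M$ for the vector obtained by appending zeros to $\bm v$.

\begin{theorem}\label{thmS}
Under {\bf[A]} and {\bf[B]}, for any choice of the weights, $[\hat\bs_n]_M\stackrel{p}{\longrightarrow}[\bs^*]_M$ and
\[
\sqrt n\bigl([\hat\bs_n]_M-[\bs^*]_M\bigr)\stackrel{d}{\longrightarrow}
N_M\left(\bm0,\begin{bmatrix}I(\bs^*)^{-1}&O\\O&O\end{bmatrix}\right),
\]
where the zero blocks $O$ are absent if $G^*=M$.
\end{theorem}

For the labels, put
\[
\hat Z_{j,n}\in\argmax_{1\le g\le\hat G_n}{\bf Q}_{j,n}^{(\hat G_n)}(g;\hat\bs_n),\qquad
{\bf Q}_{j,n}^{(G)}(g;\bs)=\frac{\pi_g^{(G)}\bar{\bf L}_{j,n}(\sigma_g)}{\sum_{k=1}^G\pi_k^{(G)}\bar{\bf L}_{j,n}(\sigma_k)}.
\]

\begin{theorem}\label{thmZ}
Under {\bf[A]} and {\bf[B]}, for any choice of the weights,
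\[
\Pz\bigl(\hat Z_{j,n}=z_j\text{ for all }j=1,\ldots,J\bigr)\longrightarrow1.
\]
\end{theorem}

\begin{remark}
The weights $\pi_g^{(G)}=1/G$ give Corollaries 1--3 of \cite{KU}. If $G^*$ is known and is used in place of $\hat G_n$, the proofs of Theorems \ref{thmS} and \ref{thmZ} apply without {\bf[B]}.
\end{remark}

\section{Proofs}\label{proofs}

Define the realized volatility of the $j$-th process and the pooled volatility of the $g$-th true cluster by
\[
s_j=\Biggl(\frac1T\sum_{i=1}^n(\Delta_iX_j)^2\Biggr)^{1/2},\qquad
\tilde\sigma_g=\Biggl(\frac1{|S_g|}\sum_{j\in S_g}s_j^2\Biggr)^{1/2},
\]
and let $\tilde\bs=(\tilde\sigma_1,\ldots,\tilde\sigma_{G^*})^\top$. Their dependence on $n$ is suppressed.

\begin{lemma}\label{clt}
Under {\bf[A]}, we have $s_j-\sigma^*_{z_j}=O_p(n^{-1/2})$ for every $j$, and
\[
\sqrt n(\tilde\bs-\bs^*)\stackrel{d}{\longrightarrow}N_{G^*}\bigl(\bm0,I(\bs^*)^{-1}\bigr).
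\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Choose $\delta>0$ so small that the intervals $U_g=(\sigma_g^*-2\delta,\sigma_g^*+2\delta)$, $g=1,\ldots,G^*$, are disjoint and contained in $(1/d,d)$. Set
\[
c=\frac{\delta^2}{2d^2},\qquad E_n=\bigl\{|s_j-\sigma^*_{z_j}|<\delta\text{ for all }j\bigr\}.
\]
By Lemma \ref{clt}, $\Pz(E_n)\to1$. On $E_n$, we have $s_j\in U_{z_j}$ and therefore $\tilde\sigma_g\in U_g$. In particular, $s_j>0$ and $\tilde\bs\in\Sigma^{(G^*)}$. The following definitions are made on $E_n$.

Let $K(x)=(x^2-1)/2-\log x$ for $x>0$. The inequality $\log u\le u-1$, used with $u=x$ and with $u=x^{-2}$, gives
\begin{equation}\label{K}
\tfrac12(x-1)^2\le K(x)\le\tfrac12(x-x^{-1})^2.
\end{equation}
Since $\bar{\bf L}_{j,n}(\sigma)=(2\pi h_n\sigma^2)^{-n/2}\exp\{-ns_j^2/(2\sigma^2)\}$, we have $\bar{\bf L}_{j,n}(\sigma)/\bar{\bf L}_{j,n}(s_j)=e^{-nK(s_j/\sigma)}$. Multiplying out the product over $j$, we obtain
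\begin{equation}\label{expand}
\Lambda_G(\bs):=\frac{{\bf L}_n^{(G)}(\bs)}{\prod_{j=1}^J\bar{\bf L}_{j,n}(s_j)}
=\sum_{\bm y\in\{1,\ldots,G\}^J}\Biggl(\prod_{j=1}^J\pi^{(G)}_{y_j}\Biggr)\exp\Biggl\{-n\sum_{j=1}^JK(s_j/\sigma_{y_j})\Biggr\}.
\end{equation}
The denominator depends on neither $G$ nor $\bs$. For $G=G^*$, let $\lambda(\bs)$ be the term with $\bm y=\bm z$ in this sum.

\begin{lemma}\label{key}
On $E_n$, for every $G$ and every $\bs\in\overline\Sigma^{(G)}$,
\begin{equation}\label{three}
\Lambda_G(\bs)\le
\begin{cases}
e^{-cn}&(G<G^*),\\
\lambda(\bs)+e^{-cn}&(G=G^*),\\
1&(G>G^*).
\end{cases}
\end{equation}
Moreover, for $G=G^*$,
\begin{equation}\label{true}
\lambda(\bs)\le\lambda(\tilde\bs)\exp\biggl\{-\frac{n|\bs-\tilde\bs|^2}{2d^2}\biggr\}.
\end{equation}
\end{lemma}

\begin{proof}
The coefficients $\prod_j\pi^{(G)}_{y_j}$ in \eqref{expand} sum to one, and $K\ge0$. This gives $\Lambda_G\le1$. It also reduces the other two cases of \eqref{three} to showing that
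\begin{equation}\label{wrong}
\sum_{j=1}^JK(s_j/\sigma_{y_j})\ge c\qquad\text{whenever }G\le G^*\text{ and }(G,\bm y)\ne(G^*,\bm z).
\end{equation}
Suppose that $G\le G^*$ and that this sum is less than $c$. By \eqref{K} and $\sigma_{y_j}\le d$, we have $|s_j-\sigma_{y_j}|<\delta$, and hence $\sigma_{y_j}\in U_{z_j}$, for every $j$. No $S_g$ is empty, so each of the $G^*$ disjoint intervals $U_1,\ldots,U_{G^*}$ contains one of the $G$ numbers $\sigma_1\le\cdots\le\sigma_G$. This forces $G=G^*$ and, as the intervals are in increasing order, $\sigma_g\in U_g$ for every $g$. Then $\sigma_{y_j}\in U_{y_j}\cap U_{z_j}$ for every $j$, so $\bm y=\bm z$. This proves \eqref{wrong}.

For \eqref{true}, the relation $\sum_{j\in S_g}s_j^2=|S_g|\tilde\sigma_g^2$ and \eqref{K} give
\begin{equation}\label{pool}
\sum_{j\in S_g}\bigl\{K(s_j/\sigma_g)-K(s_j/\tilde\sigma_g)\bigr\}
=|S_g|\,K(\tilde\sigma_g/\sigma_g)\ge\frac{(\sigma_g-\tilde\sigma_g)^2}{2d^2}.
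\end{equation}
The sum of the left-hand side over $g$ equals $n^{-1}\log\{\lambda(\tilde\bs)/\lambda(\bs)\}$.
\end{proof}

The equality in \eqref{pool} is the usual decomposition of a Bregman divergence about a mean; see, e.g., Banerjee et al.\ \cite{BMDG}.

Put $A_n=\lambda(\tilde\bs)$ on $E_n$ and $A_n=1$ elsewhere. On $E_n$,
\[
\log A_n=\sum_{j=1}^J\log\pi^{(G^*)}_{z_j}-n\sum_{j=1}^JK(s_j/\tilde\sigma_{z_j}).
\]
Lemma \ref{clt} gives $s_j/\tilde\sigma_{z_j}=1+O_p(n^{-1/2})$. Together with \eqref{K} and $\Lambda_{G^*}(\tilde\bs)\ge\lambda(\tilde\bs)$, this shows that
\begin{equation}\label{An}
\log A_n=O_p(1),\qquad\text{and}\qquad\max_{\overline\Sigma^{(G^*)}}\Lambda_{G^*}\ge A_n\quad\text{on }E_n.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thmG}}]
Let $G\ne G^*$. By \eqref{three} and \eqref{An}, on $E_n$,
\[
{\bf F}_n(G)-{\bf F}_n(G^*)\ge2\log A_n+\Bigl\{2cn\,{\bf1}_{\{G<G^*\}}+P_n^{(G)}-P_n^{(G^*)}\Bigr\}.
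\]
The first term is $O_p(1)$. The term in braces tends to $+\infty$, by {\bf[B]}(a) if $G<G^*$ and by {\bf[B]}(b) if $G>G^*$. There are finitely many values of $G$, so $G^*$ is the unique minimizer of ${\bf F}_n$ with probability tending to one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmS}}]
Let $\varepsilon_n=e^{-cn}/A_n$, which is $O_p(e^{-cn})$ by \eqref{An}. By Theorem \ref{thmG}, the event
\[
D_n=E_n\cap\{\hat G_n=G^*\}\cap\{\varepsilon_n<1/2\}
\]
has probability tending to one. On $D_n$, the estimator $\hat\bs_n$ maximizes $\Lambda_{G^*}$, so $\Lambda_{G^*}(\hat\bs_n)\ge A_n$ and $e^{-cn}\le\varepsilon_n\Lambda_{G^*}(\hat\bs_n)$. Thus \eqref{three} gives
\begin{equation}\label{basic}
\lambda(\hat\bs_n)\ge(1-\varepsilon_n)\Lambda_{G^*}(\hat\bs_n)\ge(1-\varepsilon_n)\lambda(\tilde\bs).
\end{equation}
Comparing this with \eqref{true}, we obtain
\[
n|\hat\bs_n-\tilde\bs|^2\le-2d^2\log(1-\varepsilon_n)\le4d^2\varepsilon_n\qquad\text{on }D_n.
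\]
Hence $\sqrt n([\hat\bs_n]_M-[\tilde\bs]_M)\stackrel{p}{\longrightarrow}0$. Both assertions now follow from Lemma \ref{clt} and Slutsky's theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmZ}}]
On $D_n$, the first inequality in \eqref{basic} reads
\[
\prod_{j=1}^J{\bf Q}^{(G^*)}_{j,n}(z_j;\hat\bs_n)=\frac{\lambda(\hat\bs_n)}{\Lambda_{G^*}(\hat\bs_n)}\ge1-\varepsilon_n>\frac12.
\]
Every factor lies in $(0,1]$, so every factor exceeds $1/2$. Since ${\bf Q}^{(G^*)}_{j,n}(\,\cdot\,;\hat\bs_n)$ is a probability vector, its unique maximizer is $z_j$. Therefore $\hat Z_{j,n}=z_j$ for all $j$ on $D_n$, and $\Pz(D_n)\to1$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{clt}}

The central limit theorem for realized variance is classical, as are the devices of freezing and truncating the drift; see, e.g., Jacod and Protter \cite{JP}. For a constant diffusion coefficient, the complete argument is as follows.

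Fix $j$, and write $\sigma=\sigma^*_{z_j}$, $W=W_j$, $h=h_n$ and $b_t=a_{z_j}(X_{j,t})$. By {\bf[A]}, the adapted process $b$ has continuous paths. Hence, almost surely,
\[
\beta=\sup_{t\le T}|b_t|<\infty,\qquad\omega_n=\sup_{t,u\le T,\ |t-u|\le h}|b_t-b_u|\longrightarrow0.
\]
With $B_i=\int_{t_{i-1}}^{t_i}b_t\,dt$, we have $\Delta_iX_j=B_i+\sigma\Delta_iW$, and so
\[
Ts_j^2-\sigma^2\sum_{i=1}^n(\Delta_iW)^2
=\sum_{i=1}^nB_i^2+2\sigma\sum_{i=1}^n(B_i-hb_{t_{i-1}})\Delta_iW+2\sigma hN_n,
\]
where $N_n=\sum_{i=1}^nb_{t_{i-1}}\Delta_iW$. Each of the three terms on the right is $o_p(n^{-1/2})$:
\begin{itemize}
\item The first is at most $Th\beta^2$.
\item The second is at most $2\sigma\omega_nh\sum_i|\Delta_iW|$ in absolute value, and $\Ez[h\sum_i|\Delta_iW|]\le T\sqrt h$.
\item For the third, it suffices that $N_n=O_p(1)$. Let $R>0$. On $\{\beta\le R\}$, $N_n$ equals $\sum_ib_{t_{i-1}}{\bf1}_{\{|b_{t_{i-1}}|\le R\}}\Delta_iW$. This sum has orthogonal terms, so its second moment is at most $R^2T$. Thus $\sup_n\Pz(|N_n|>R^2)\le\Pz(\beta>R)+T/R^2$, which tends to zero as $R\to\infty$.
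\end{itemize}
The variable $T^{-1}\sum_i(\Delta_iW)^2$ is the average of $n$ independent $\chi_1^2$ variables, which have mean $1$ and variance $2$. The classical central limit theorem therefore gives
\[
\sqrt n\bigl(s_j^2-\sigma_{z_j}^{*2}\bigr)\stackrel{d}{\longrightarrow}N\bigl(0,2\sigma_{z_j}^{*4}\bigr).
\]
The first assertion follows because $|s_j-\sigma|\le|s_j^2-\sigma^2|/\sigma$.

Since $s_1,\ldots,s_J$ are independent, averaging over $S_g$ gives $\sqrt n(\tilde\sigma_g^2-\sigma_g^{*2})\stackrel{d}{\longrightarrow}N(0,2\sigma_g^{*4}/|S_g|)$. Dividing by $\tilde\sigma_g+\sigma_g^*$, which tends to $2\sigma_g^*$ in probability, we obtain
\[
\sqrt n(\tilde\sigma_g-\sigma_g^*)\stackrel{d}{\longrightarrow}N\biggl(0,\frac{\sigma_g^{*2}}{2|S_g|}\biggr).
\]
The sets $S_g$ are disjoint, so the components of $\tilde\bs$ are independent. The second assertion follows. \qed

\end{document}
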